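# Altruistic Autonomy by Sorting: A Short Proof for Best Equilibria on Shared Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous vehicles whose users accept a bounded detour can relieve congestion for other drivers. Bıyık, Lazar, Pedarsani and Sadigh showed that on $N$ parallel roads with $|K|$ altruism levels, a best altruistic equilibrium can be found in $O(|K|N^5)$ time. Their proof first determines the structure of optimal equilibria and then solves a family of linear programs. We give a short, self-contained proof that needs neither step. We relax the equation describing a congested road to a capacity inequality, solve the relaxed problem by sorting, and show that the relaxation loses nothing. The running time improves to $O(|K|N^2\log N)$, and the other three theorems of their paper follow as consequences.

## 1 Introduction

Autonomous cars will share roads with human drivers for years to come. They can help by following other cars closely, and by taking slower routes that leave room on the quick ones. Planning for this is awkward, because a road can carry the same flow either freely or in a jam. Latency is therefore not a function of flow.

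Bıyık, Lazar, Pedarsani and Sadigh [1] formalized this problem. Their main result, Theorem 4 of [1], computes a best altruistic equilibrium in polynomial time. Its proof rests on a structure theorem for altruistic equilibria. That theorem rests on one for selfish equilibria, which rests on a continuous deformation that keeps many latencies equal. A cubic bound for linear programming [3] then gives the running time.

Our key observation is that congestion need not be enforced during the optimization. A road is congested at latency $t$ exactly when a certain linear load equals one. We ask only that each load be *at most* one. We can then lower $t$ without moving any flow, and move flow without changing $t$. Any room left on a quick road is filled at the end, at no extra cost.

Our contributions are:

- We prove the main theorem of [1] in four elementary steps, with no structure theorem, deformation argument or linear programming.
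- We lower its running time from $O(|K|N^5)$ to $O(|K|N^2\log N)$.
- We deduce both structure theorems of [1], and its theorem on robust equilibria, from the same steps.

Proofs are in Section 6. They use no result from the literature.

**Related work.** The closest work is [1] and its journal version [2], which proves the same bound by the same route. We know of no other proof. Several of our ingredients come from these papers: the finite set of candidate latencies, the linearity of the congestion condition at a fixed latency, and the growth of capacity as latency falls. So do the ideas of maximizing autonomous flow on the quickest roads and of shifting flow toward them. What we add is the exact relaxation and its greedy solution.

For one vehicle type, Krichene, Reilly, Amin and Bayen [4] characterized best equilibria on parallel roads. Our order of loading, with selfish traffic first, resembles their non-compliant first strategy. Our sorting rule is Dantzig's rule for the fractional knapsack problem [5]. It largely separates the two vehicle types, a phenomenon found under a different latency model by Lazar, Coogan and Pedarsani [6]. Yi and Wei [7] study another form of altruism, in which autonomous agents minimize social cost and latency is nondecreasing in flow.

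## 2 Model and Problem Statement

**Traffic Flow on Mixed-Autonomy Roads.** We use the model of [1]. Road $i\in[N]=\{1,\dots,N\}$ has length $d_i$, free-flow speed $v_i$ and jam density $\rho_i^{\max}$. The free-flow latencies $a_i=d_i/v_i$ satisfy $0<a_1<\dots<a_N$. Vehicles have length $L$, and keep headway $h_i$ if human-driven and $\bar h_i$ if autonomous.

Let $x_i,y_i\ge0$ be the human and autonomous flows, and let $z_i=x_i+y_i$. A road is *used* if $z_i>0$. Its critical density and maximum flow are then

$$\rho_i^{\rm crit}=\frac{z_i}{(h_i+L)x_i+(\bar h_i+L)y_i},\qquad z_i^{\max}=v_i\rho_i^{\rm crit},$$

and feasibility means $z_i\le z_i^{\max}$. Its latency is

$$\ell_i=\begin{cases}a_i&\text{in free-flow }(s_i=0),\\[2pt] d_i\left(\dfrac{\rho_i^{\max}}{z_i}+\dfrac{\rho_i^{\rm crit}-\rho_i^{\max}}{z_i^{\max}}\right)&\text{if congested }(s_i=1).\end{cases}$$

An empty road is in free-flow. At maximum flow the two formulas agree and $s_i$ has no effect, so such a road counts as both congested and in free-flow. A road is *strictly congested* if $\ell_i>a_i$.

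**Load.** Put $p_i=(h_i+L)/v_i$, $q_i=(\bar h_i+L)/v_i$ and $J_i=d_i\rho_i^{\max}$. Then $z_i/z_i^{\max}=p_ix_i+q_iy_i$, and the congested latency equals

$$a_i+J_i\,(1-p_ix_i-q_iy_i)/z_i .$$

In particular, feasible flows have $\ell_i\ge a_i$. Writing $u^+=\max(u,0)$, define the *load* at latency $t$ by

$$\lambda_i(t)=p_ix_i+q_iy_i+\frac{(t-a_i)^+}{J_i}\,(x_i+y_i).$$

The load is linear in the flows and nondecreasing in $t$. Rearranging the congested latency gives, for $t\ge a_i$,

$$\text{road $i$ can carry $(x_i,y_i)$ at latency $t$}\iff \lambda_i(t)\le1,\text{ with equality if }t>a_i. \tag{1}$$

**Demonstrative Example.** Take two roads with $a_1=1$, $a_2=2$, $p_1=1$, $p_2=1/2$ and $J_1=4$. Let the demand be $3/2$ units of human traffic. Sending everyone along road 2 keeps both loads at $t=2$ below one. This is not an equilibrium, because the empty road 1 is quicker. Now move $4/5$ of a unit to road 1. Its load becomes one, so it can be congested at latency 2. We have reached an equilibrium at the same cost.

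**Network Objectives.** The demands are $\bar x,\bar y\ge0$, with $D=\bar x+\bar y>0$. A *feasible routing* $(\mathbf x,\mathbf y,\mathbf s)$ is feasible on each road and has $\sum_ix_i=\bar x$ and $\sum_iy_i=\bar y$. Its cost is $C=\sum_i\ell_iz_i$. Running times count arithmetic operations and comparisons.

## 3 Main Results

We number the theorems as in [1]. For a routing, write $t=\min_i\ell_i$. The *longest equilibrium road* $m_{\rm EQ}$ is the last road with $\ell_i=t$. The *longest used road* $m_{\rm ALL}$ is the last road with $z_i>0$.

**Selfishness.** A feasible routing is a *Nash equilibrium* (NE) if every used road has latency $t$. A *best-case* NE (BNE) is one of least cost.

**Theorem 1.** *If an NE exists, there is an index $m^*$ such that in every BNE:*

1. *road $m^*$ is in free-flow;*
2. *all earlier roads are strictly congested, with latency $a_{m^*}$;*
3. *all later roads are empty.*

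*No feasible routing has these properties for a smaller index.*

Consider an NE with $m_{\rm EQ}=m$. If road $m$ is in free-flow, its *robustness* is the largest $\gamma$ for which that road can take the extra flow $\gamma(\bar x,\bar y)$, namely

$$\beta=\frac{1-p_mx_m-q_my_m}{p_m\bar x+q_m\bar y}.$$

Otherwise $\beta=0$. A *robust* BNE (RBNE) is a BNE of greatest robustness.

**Altruism.** An *altruism profile* is a nondecreasing, left-continuous step function $\varphi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$. The value $\varphi(\kappa)$ is the fraction of autonomous users who refuse latency $\kappa t$. The jump points form the finite nonempty set $K$ of *altruism levels*, and $\varphi$ is given as a table in increasing order of level.

A feasible routing is an *altruistic Nash equilibrium* (ANE) if

- **(E1)** $x_i=0$ whenever $\ell_i>t$;
- **(E2)** $\sum_{i:\,\ell_i\le \ell}y_i\ge\varphi(\ell/t)\,\bar y$ for every $\ell\ge0$.

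A *best-case* ANE (BANE) is one of least cost.

**Theorem 2.** *Every BANE has $m_{\rm EQ}\le m_{\rm ALL}$, and:*

1. *the roads before $m_{\rm EQ}$ are strictly congested;*
2. *the roads after $m_{\rm EQ}$ are in free-flow;*
3. *the roads strictly between $m_{\rm EQ}$ and $m_{\rm ALL}$ have maximum flow.*

*With "congested" in place of "strictly congested", one pair of indices $m^*_{\rm EQ}\le m^*_{\rm ALL}$ serves for all BANE.*

This covers both the statement for individual routings in [2] and the statement with common indices in [1].

**Finding the Best-case Nash Equilibria.** The bound for this task in [1] is $O(N^4)$.

**Theorem 3.** *The RBNE are the most robust of the NE with least $m_{\rm EQ}$. If an NE exists, an RBNE can be found in $O(N^2\log N)$ time.*

**Finding the Best-case Altruistic Nash Equilibria.** In [1], this task is posed as minimizing $C$ over all $m\in[N]$, all $t\in[a_m,a_{m+1})$ and all ANE of least latency $t$, where $a_{N+1}=\infty$. These intervals partition $[a_1,\infty)$, so the minimizers are exactly the BANE. The main theorem is the following.

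**Theorem 4.** *If an ANE exists, so does a BANE. In $O(|K|N^2\log N)$ time one can find a BANE or determine that there is no ANE.*

The algorithm works with a relaxation. It replaces $\ell_i$ by $a_i$ in (E1) and (E2), and drops the equality in (1).

**Definition 1.** A *plan* consists of a *target* $t\ge a_1$ and nonnegative flows $\mathbf x,\mathbf y$ that meet the demands and satisfy

- **(P1)** $x_i=0$ whenever $a_i>t$;
- **(P2)** $\sum_{i:\,a_i\le \ell}y_i\ge\varphi(\ell/t)\,\bar y$ for every $\ell\ge0$;
- **(P3)** $\lambda_i(t)\le1$ for every $i$.

Its cost is $F=\sum_i\max(t,a_i)\,z_i$.

Write $Y_k=y_1+\dots+y_k$ and $a_0=0$. For $\ell\in[a_{i-1},a_i)$, the left side of (P2) is $Y_{i-1}$ and the right side has supremum $\varphi(a_i/t)\bar y$. For $\ell\ge a_N$ the condition is automatic. So (P2) is equivalent to

$$Y_{i-1}\ge\varphi(a_i/t)\,\bar y\qquad\text{for every $i$ with }a_i>t. \tag{2}$$

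For a fixed target, write $\lambda_i(t)=P_ix_i+Q_iy_i$, where $P_i,Q_i>0$. Let

$$T=\{a_i/\kappa:\ i\in[N],\ \kappa\in K\cup\{1\}\}\cap[a_1,\infty).$$

The algorithm is:

1. For each $t\in T$, load the roads greedily. Put human traffic on the roads with $a_i\le t$, in increasing order of $P_i/Q_i$. Then put autonomous traffic on roads $1,2,\dots,N$, in that order. In both passes, move to the next road when the load reaches one.
2. Keep the cheapest result that is a plan. If none is a plan, report that there is no ANE.
3. Raise the load of each road with $a_i<t$ to one, using flow from roads with $a_k\ge t$. Declare the former roads congested and the latter in free-flow.

## 4 Experiments

**A four-road network.** The algorithm can be run by hand on the four-road instance of [1]. There $\bar x=0.4$, $\bar y=1.2$, $\rho_i^{\max}=1/7$ and $(a_1,\dots,a_4)\approx(90.41,\,100.53,\,125.66,\,135.61)$. All autonomous users have one altruism level $\kappa_0$, equal to $1.25$ or $1.5$. The two smallest targets give the following flows, with road 4 empty.

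| $t$ | $(x_1,y_1)$ | $(x_2,y_2)$ | $(x_3,y_3)$ | $a_3/t$ | $F$ |
|---|---|---|---|---|---|
| $a_1$ | $(0.4,\,0.041)$ | $(0,\,0.833)$ | $(0,\,0.325)$ | $1.39$ | $164.56$ |
| $a_2$ | $(0.4,\,0.024)$ | $(0,\,0.833)$ | $(0,\,0.343)$ | $1.25$ | $169.47$ |

Every other target in $T$ has $F\ge tD>173$. For $\kappa_0=1.5$ the first row is optimal. For $\kappa_0=1.25$ the first row violates (2), and the second is optimal. Both answers agree with Table 2 of [1]. The proofs do not depend on this check.

## 5 Discussion

**Summary.** Once congestion equations are relaxed to capacity inequalities, finding a best altruistic equilibrium takes one sort for each candidate latency. The structure of optimal equilibria becomes a consequence of the argument instead of a prerequisite.

**Limitations and Future Directions.** The proof uses parallel roads and two vehicle types. With more types, the problem at a fixed target is in general no longer a single knapsack problem. If routes overlap, filling one route changes the latency of others. It would be useful to know which networks still admit an exact relaxation.

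## 6 Supplementary Materials

### 6.1 Proof of Theoretical Results

We prove Theorem 4 first, since the other theorems follow from its proof.

**Proof of Theorem 4.**

*Step 1: every ANE is a plan with $F\le C$.* Take $t=\min_i\ell_i$. Since $\ell_i\ge\max(t,a_i)$, conditions (E1) and (E2) imply (P1) and (P2), and $F\le C$. By (1), $\lambda_i(t)\le\lambda_i(\ell_i)\le1$.

*Step 2: targets in $T$ suffice.* Keep the flows of a plan and round $t$ down to the nearest element of $T$, which contains $a_1$. Conditions (P1) and (2) depend on $t$ only through which inequalities $a_i>\kappa t$ hold, for $\kappa\in K\cup\{1\}$. Rounding changes none of them. Neither the loads nor $F$ increase.

*Step 3: if a plan with target $t$ exists, greedy loading gives a cheapest one.* Let $m$ be the last road with $a_m\le t$. Since a plan exists, the human demand fits on the first $m$ roads. The greedy human flow minimizes

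$$W=\sum_{i\le m}\frac{P_i}{Q_i}\,x_i\qquad\text{subject to}\quad 0\le x_i\le \frac1{P_i},\quad\sum_{i\le m}x_i=\bar x,$$

because it exhausts the smallest coefficients first. Condition (P3) reads $y_i\le(1-P_ix_i)/Q_i$. So every plan with target $t$ satisfies

$$Y_k\le\min\Big(\bar y,\ \sum_{i\le k}\frac1{Q_i}-W\Big)\qquad(m\le k\le N).$$

The greedy flows attain equality with the least possible $W$. Hence each of their sums $Y_m,\dots,Y_N$ is at least the corresponding sum in any such plan. They therefore meet the demand $Y_N=\bar y$ and satisfy (2), so they form a plan. They also minimize

$$F=tD+\sum_{k=m}^{N-1}\big(a_{k+1}-\max(t,a_k)\big)\,(\bar y-Y_k),$$

in which each $\bar y-Y_k$ has a positive coefficient.

By Steps 2 and 3, the algorithm finds a cheapest plan over all targets whenever a plan exists. If none exists, Step 1 shows that there is no ANE.

*Step 4: a cheapest plan can be turned into an ANE with $C=F$.* First note that

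$$\text{a cheapest plan uses some road $k$ with }a_k\ge t. \tag{3}$$

Otherwise, lower the target to $a_k$, where $k$ is the last used road. No flow lies beyond road $k$, so (P1) and (2) hold. The loads do not increase, and the cost falls from $tD$ to $a_kD$, a contradiction.

Suppose some road $i$ has $a_i<t$ and $\lambda_i(t)<1$. Take a road $k$ as in (3), and move flow from $k$ to $i$ until $\lambda_i(t)=1$ or road $k$ is empty. Moving flow to an earlier road preserves (P1) and (P2) and does not increase $F$. So we still have a cheapest plan and may repeat. Each move fills or empties a road permanently, so there are at most $N$ moves.

Now $\lambda_i(t)=1$ whenever $a_i<t$. By (1), the flows form a feasible routing with $\ell_i=\max(t,a_i)$. Its least latency is $t$, and $C=F$. Condition (E1) is (P1). Condition (E2) is (P2) for $\ell\ge t$, and is trivial for $\ell<t$. So the routing is an ANE, and by Step 1 no ANE is cheaper.

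*Running time.* There are at most $(|K|+1)N$ targets. Each needs one sort and $O(N)$ further operations, given the values $\varphi(a_i/t)$. These values have the form $\varphi(\kappa a_i/a_r)$. For each pair $(i,r)$, one pass through the table of $\varphi$ finds them for all $\kappa$, which takes $O(|K|N^2)$ operations in total. Step 4 takes $O(N^2)$. ∎

**Proof of Theorem 2.** By Steps 1 and 4, every BANE is a cheapest plan and has $C=F$. Thus $\ell_i=\max(t,a_i)$ on used roads. The same holds on empty roads, where $a_i=\ell_i\ge t$. So $m_{\rm EQ}$ is the last road with $a_i\le t$. Properties 1 and 2 follow, and (3) gives $m_{\rm EQ}\le m_{\rm ALL}$.

Every road $i<m_{\rm ALL}$ with $a_i\ge t$ has maximum flow. Otherwise, moving a little flow to it from road $m_{\rm ALL}$ would strictly lower $F$. This proves property 3. It also shows that every road before $m_{\rm ALL}$ is congested, either strictly or at maximum flow.

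All BANE have the same average latency $C/D$, and each satisfies $a_{m_{\rm EQ}}\le C/D\le a_{m_{\rm ALL}}$. Let $m^*_{\rm EQ}$ be the largest $m_{\rm EQ}$ among them, and $m^*_{\rm ALL}$ the smallest $m_{\rm ALL}$. Every BANE then has

$$m_{\rm EQ}\le m^*_{\rm EQ}\le m^*_{\rm ALL}\le m_{\rm ALL},$$

so the facts just proved give the statement with common indices. ∎

**Proof of Theorem 1.** The NE are the ANE for the profile that equals one on $(1,\infty)$. An NE costs $tD$, so all BNE share the same $t$. The last used road $m$ of a BNE has $a_m\le\ell_m=t$, and $a_m\ge t$ by (3). Hence $t=a_m$, which determines $m=m^*$. The three properties follow from $\ell_i=\max(t,a_i)$. A feasible routing with these properties at an index $m'$ is an NE of cost $a_{m'}D$, so $m'\ge m^*$. ∎

**Proof of Theorem 3.** Keep the profile of the previous proof, and find $m=m^*$ by Theorem 4. A plan with target $a_m$ uses only roads up to $m$. It therefore costs $a_mD$ and is cheapest. Every BNE is such a plan, and Step 4 turns any such plan into a BNE without adding flow to road $m$.

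Every NE has $t\ge a_m$. So $\ell_m=t$ whether road $m$ is used or empty, and $m$ is the least possible $m_{\rm EQ}$. An NE with $m_{\rm EQ}=m$ that is not a BNE has $t>a_m$ and robustness zero. Its flows form a plan with target $a_m$ and $\lambda_m(a_m)<1$, which yields a BNE of positive robustness. This proves the first assertion.

For the second, it suffices to minimize $p_mx_m+q_my_m$ over plans with target $a_m$ and then apply Step 4. Fix $x_m=u$, where $(\bar x-\sum_{i<m}1/P_i)^+\le u\le\bar x$. As in Step 3, the least autonomous flow left over for road $m$ is

$$y_m(u)=\Big(\bar y-\sum_{i<m}\frac1{Q_i}+W(u)\Big)^+,$$

where $W(u)$ is the greedy value for human demand $\bar x-u$ on the roads before $m$.

The function $W$ is continuous, decreasing and piecewise linear, and changes slope only when a road fills. So $p_mu+q_my_m(u)$ attains its minimum at one of $O(N)$ points: an endpoint, a breakpoint of $W$, or the point where the expression in parentheses vanishes. Finding and checking them takes $O(N^2)$ operations. The minimum is at most one because a BNE exists, so the minimizer satisfies (P3) on road $m$ too and is a plan. ∎
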